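# Effect of Margin on Memory and Number of Passes in Learning without Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a learner with bounded memory can fit a linearly separable stream without forgetting any example. The learner makes $p$ passes, in a fixed order, over $n$ examples in the unit ball of $\mathbb R^d$ that are separable with margin $\gamma$. It must end with a predictor, of any form, that is correct on all of them. We prove that the critical margin is exactly $1/(4p+1)$. Above this value, a deterministic learner succeeds while storing a number of examples independent of $n$ and $d$, and a randomized version uses $O(\log n)$ bits. At or below it, every learner needs $\Omega(n^{1/p})$ bits. In particular, one-pass learning without forgetting has a phase transition at margin $1/5$. Learners that must output a linear separator also have a sharp threshold. We characterize it by an extremal problem, show that it is strictly larger, and prove that its reciprocal is $\sqrt{12}\,p$ up to an absolute additive constant. The proofs treat the stream as a cluster process whose parents can be remembered and whose offspring cannot.

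## I. Introduction

A learner that reads its data sequentially and cannot keep it may fit new examples at the cost of old ones. The most basic instance is a stream of $n$ examples that are linearly separable with margin $\gamma$. The perceptron makes at most $1/\gamma^2$ mistakes on such a stream [2], but its final vector can misclassify examples that it once had right. Repeating the stream repairs this within $1/\gamma^2$ passes, and accelerated variants need $O(\sqrt{\log n}/\gamma)$ passes [3]. We ask for which margins, and after how many passes, a learner with little memory can be correct on every example it has seen.

Dagan, Kur and Shamir [4] showed that $\widetilde\Theta(\gamma^{-4})$ bits are necessary and sufficient to find, in one pass, a hyperplane that is correct on all but a small constant fraction of the stream. For correctness on the whole stream, their upper bound is $\widetilde O(n/\gamma^2)$ while their lower bound remains $\Omega(\gamma^{-4})$. This leaves the dependence on $n$ open. Chen, Papadimitriou and Peng [5] proved that continual learning can require memory linear in the number of tasks, using specially constructed classes. Multi-pass lower bounds are also known for linear programming in low dimension [6], [7], but the hard instances do not have constant margin.

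The closest geometric results concern the minimum enclosing ball. Agarwal and Sharathkumar [8] summarized a stream by a chain of balls, and obtained lower bounds by hiding one point among many nearly orthogonal ones. Chan and Pathak [9] improved the analysis. The recent preprint [10] obtains the optimal one-pass ratio, with a lower bound built from branching chains. These lower bounds apply to algorithms that report or certify a radius. A learner has an easier job, since it need only succeed on separable streams and may output any predictor.

Our starting point is Mirhosseini's model of continual learning [1]. There, tasks are caps on a sphere whose centers form a parent–offspring cluster process. The caps are shown to intersect by replacing offspring with their parents and bounding the shortest convex combination of the parents. We apply this replacement to a question that [1] does not consider, namely how much memory it takes to learn an arbitrary stream. A learner can recover a parent by averaging a few offspring, but it cannot remember whether a particular offspring occurred. Each further pass exposes one more generation of parents.

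For fixed $\gamma$ and $n\to\infty$, this determines the least number of passes that allows memory $n^{o(1)}$ with vanishing failure probability. It is exactly
$$\left\lfloor \frac{1}{4\gamma}+\frac34\right\rfloor$$
for arbitrary predictors, and it is within $3/2$ of $1/(\sqrt{12}\,\gamma)$ for linear separators. To our knowledge, no sharp threshold was known for either problem, even for one pass.

Several of our tools are classical. The main learner uses Gilbert's line search [11] and a reflection identity of the kind used in splitting methods [12]. Its tree of exceptions resembles ripple-down rules [13] and the upstart algorithm [14]. The lower bound combines the hiding idea of [8] with round elimination [15], [16]. We also use Maurey's sampling argument [17] and, as in [4], random projection [18].

Section II gives the model and the reflection lemma. Section III constructs the cluster process and states the lower bound that it yields. Section IV presents the two thresholds. The main proofs are in the appendices.

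*Notations*: The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the convex hull is $\operatorname{conv}$, and $e_i$ is the $i$-th standard basis vector. For orthogonal projections, $P\preceq P'$ means that the range of $P$ lies in that of $P'$. We write $u_{1:k}$ for $(u_1,\dots,u_k)$. Mutual information $I(\cdot\,;\cdot)$ is in nats. From here on, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on all fixed parameters, but never on $n$ or $d$.

## II. Spherical Caps and Bounded-Memory Learners

A stream consists of examples $(x_t,y_t)$, $1\le t\le n$, with $x_t\in\mathbb R^d$, $\|x_t\|\le1$ and $y_t\in\{\pm1\}$. We call $z_t=y_tx_t$ the *signed example*. The stream has margin $\gamma>0$ if the caps $\{v:\|v\|=1,\ \langle v,z_t\rangle\ge\gamma\}$ have a common point. By the minimax theorem, every finite set $\mathcal Z$ satisfies
$$\operatorname{mar}(\mathcal Z):=\max_{\|v\|\le1}\ \min_{z\in\mathcal Z}\langle v,z\rangle=\min_{q\in\operatorname{conv}\mathcal Z}\|q\|.\tag{1}$$

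A *$p$-pass learner with $B$ bits* reads the stream $p$ times in the same order and keeps a state in $\{0,1\}^B$ between examples. Its updates are arbitrary measurable functions of the state, the example, the time and a random string. As in [4], the random string is independent of the data and is not charged to memory.

The final state and the random string determine a predictor $f$. The learner is *non-forgetting* if $f(x_t)=y_t$ for all $t$. Its *failure probability* is the supremum, over streams of margin $\gamma$, of the probability that this does not hold. It is *linear* if $f$ always has the form $\operatorname{sign}\langle w,\cdot\rangle$. A prediction of $0$ counts as an error.

Fix a tolerance $\tau\ge0$. We say that $q$ *covers $z$ from $h$* if
$$\langle h+q,\ z-q\rangle\ge-\tau.\tag{2}$$
For instance, a parent $q$ covers an offspring $z$ whose displacement $z-q$ is orthogonal to $h$ and $q$. The margin limits how often a point and its negative can be covered in turn.

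**Lemma 1** (Alternating reflections). *Let $\|v\|,\|x\|\le1$, $y\in\{\pm1\}$ and $y\langle v,x\rangle\ge\gamma$. Let $q_1,\dots,q_k$ satisfy $\langle v,q_j\rangle\ge\gamma$, and put $h_0=0$ and $h_j=2(q_1+\dots+q_j)$. Let $\sigma_1,\dots,\sigma_k$ be alternating signs such that $q_j$ covers $\sigma_jx$ from $h_{j-1}$ for every $j$. If $\sigma_k=-y$, then*
$$(2k+1)^2\gamma^2\le1+4k\tau .$$

*Proof.* See Appendix A. ∎

*Example 1 (Equality)*: In $\mathbb R^{2p+1}$, let $P_k$ keep the first $k$ coordinates, and set
$$x=\frac{(1,\sqrt2,\sqrt2,\dots,\sqrt2)}{\sqrt{4p+1}},\qquad v=\frac{(1,-\sqrt2,\sqrt2,\dots,-\sqrt2,\sqrt2)}{\sqrt{4p+1}}.$$
Both are unit vectors. For $1\le k\le2p$, let $q_k=(-1)^{k+1}P_kx$. Then
$$\langle v,q_k\rangle=\langle v,x\rangle=\frac1{4p+1}.$$
Each $q_k$ covers $(-1)^{k+1}x$ from $h_{k-1}$ with $\tau=0$, so Lemma 1 is tight for $k=2p$ and $y=1$.

Now flip the last coordinate of $v$. This leaves every $\langle v,q_k\rangle$ unchanged and gives $\langle v,-x\rangle=3/(4p+1)$. Hence the vectors $q_k$ are compatible with either label for $x$.

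## III. Streams as a Clustered Point Process

We first generalize Example 1. Let $m\ge2$ and $K=mp$, and let $i(k)\in\{1,\dots,m\}$ be congruent to $k$ modulo $m$. A *$(p,m)$-pattern* consists of

- vectors $c_1,\dots,c_m$ in the unit ball of some $\mathbb R^{d_1}$, with $0\in\operatorname{conv}\{c_1,\dots,c_m\}$, and
- orthogonal projections $P_1\preceq\dots\preceq P_K$ on that space.

Its set of *parents* and its *margin* are
$$\mathcal A=\{P_kc_{i(k)}:1\le k\le K\},\qquad \mu=\min_{1\le i\le m}\operatorname{mar}(\mathcal A\cup\{c_i\}).\tag{3}$$
When $\mu>0$, any one $c_i$ is compatible with the parents, but no hyperplane is correct on all the $c_i$. Example 1 gives a $(p,2)$-pattern with $c_1=-c_2=x$ and $\mu\ge1/(4p+1)$.

Fix a pattern and $0<\gamma\le\mu$. Put $\epsilon=\mu-\gamma$ and $N=\lfloor(n/m)^{1/p}\rfloor$. Let $\mathcal U$ be a set of $n^2$ unit vectors in $\mathbb R^{d_0}$ whose pairwise inner products are at most $\epsilon$ in absolute value. If $\epsilon>0$, random sign vectors and Hoeffding's inequality give such a set with $d_0=O(\log n)$. If $\epsilon=0$, we take an orthonormal basis with $d_0=n^2$.

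With $P_0=0$, $P_{K+1}=I$ and $\Delta_k=P_k-P_{k-1}$, define
$$\Psi(c;u)=\sum_{k=1}^{K+1}(\Delta_kc)\otimes u_k,\qquad u_k\in\mathcal U.$$
The ranges of the $\Delta_k$ are orthogonal, so
$$\langle\Psi(c;u),\Psi(c';u')\rangle=\sum_{k=1}^{K+1}\langle\Delta_kc,\Delta_kc'\rangle\langle u_k,u'_k\rangle.\tag{4}$$
In particular, $\Psi(\cdot\,;u)$ is a linear isometry. The random stream has $m$ groups and is generated in two steps.

*1) Parent Process:* Draw $U_1,\dots,U_{K+m}$ independently and uniformly from $\mathcal U$. For each group $i$, take a complete $N$-ary tree of height $p$ and an independent uniform root-to-leaf path, called its *spine*. Nodes carry marks from $\mathcal U$. The root carries marks with indices $1,\dots,i$. A node at depth $r\ge1$ carries marks with indices $i+(r-1)m+1,\dots,i+rm$. On every spine, the mark with index $k$ is $U_k$.

*2) Offspring Process:* All marks off the spines are independent and uniform. Each leaf also receives an independent fair bit, and $b_i$ denotes the bit of the spine leaf of group $i$. Consider a leaf of group $i$, and let $u$ be the sequence of marks on its path from the root. The leaf emits the example $((-1)^{i+1}z,\ (-1)^{i+1})$, where
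$$z=\begin{cases}\Psi(c_i;u),&\text{if its bit is }1,\\ \Psi(P_ic_i;u),&\text{if its bit is }0.\end{cases}$$
The stream lists the leaves of group $1$ from left to right, then those of group $2$, and so on. The last example is repeated to reach length $n$.

**Proposition 1** (Memory forced by a pattern). *Fix a $(p,m)$-pattern of margin $\mu$, a number $0<\gamma\le\mu$, and $\delta<1/m$. There are $c,C>0$ such that the following holds for all large $n$. Let $d\ge C\log n$ if $\gamma<\mu$, and let $d\ge Cn^2$ if $\gamma=\mu$. Then every linear $p$-pass learner with failure probability at most $\delta$ at margin $\gamma$ has*
$$B\ge c\,n^{1/p}.$$
*If $m=2$ and $c_2=-c_1$, the same holds for all learners, linear or not.*

*Proof.* See Appendix B. ∎

*Remark 1.* The $p$ passes make $K$ visits to groups. At visit $k$, a learner that has already found $U_{1:k-1}$ can isolate the subcluster around $\Psi(P_kc_{i(k)};U)$ and average it. It cannot yet tell which of the $N$ branches of this subcluster continues the spine. After the last visit it may know every parent, but it knows almost nothing about $b=(b_1,\dots,b_m)$.

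## IV. Critical Margins under the Non-Forgetting Constraint

### A. Reflection Trees and Arbitrary Predictors

Our learner maintains a rooted tree, which initially consists of the root alone. Each other node $a$ holds a prototype $q_a$, which is a convex combination of signed examples. Let $h_a$ be twice the sum of the prototypes on the path from the root to $a$, including $q_a$. At the root, $h_a=0$. A child $a'$ of $a$ *covers* $z$ if $q_{a'}$ covers $z$ from $h_a$.

**Prediction on $x$.**

1. Move to the oldest child of the root that covers $x$ or $-x$, and let $\sigma$ be the sign for which $\sigma x$ is covered. If there is no such child, predict $0$.
2. While the current node has a child that covers $-\sigma x$, move to the oldest such child and replace $\sigma$ by $-\sigma$.
3. Predict $\sigma$.

**Update on $(x,y)$.** If the prediction is $y$, do nothing. Otherwise, let $a$ be the node where the path of $x$ ended, put $z=yx$, and give $a$ a new child. If this is the first child of $a$, its prototype is $z$. If not, let $q'$ be the prototype of the youngest existing child. The new prototype is the point $q$ of the segment $[q',z]$ that minimizes $\|h_a+q\|$.

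We call this learner the *reflection tree*. The tree is determined by the ordered list of examples on which the learner erred, so only that list is stored.

**Theorem 1.** *Fix $p\ge1$ and $0<\gamma\le1$.*

*(a) Suppose that $\gamma>1/(4p+1)$, and choose*
$$0<\tau<\min\left\{\gamma^2,\ \frac{(4p+1)^2\gamma^2-1}{8p}\right\}.\tag{5}$$
*On every stream of margin $\gamma$, the reflection tree is non-forgetting after $p$ passes and stores at most $2(1+64p/\tau^2)^{2p}$ examples. Consequently, $O(d)$ bits suffice deterministically, and $O(\log n)$ bits suffice with failure probability $1/n$.*

*(b) Suppose that $\gamma\le1/(4p+1)$, and fix $\delta<1/2$. Every $p$-pass learner with failure probability at most $\delta$ needs $\Omega(n^{1/p})$ bits. This holds in dimension $O(\log n)$ if the inequality on $\gamma$ is strict, and in dimension $O(n^2)$ at equality.*

*Proof.* See Appendix C. ∎

Thus, in unrestricted dimension, $B$ bits accommodate $2^{\Omega(B)}$ examples above the critical margin and only $O(B^p)$ examples at or below it. For streams of unrestricted length, the memory jumps from $O(d)$ above the critical margin to $2^{\Omega(d)}$ below it.

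*Example 2 (One pass)*: At margin $1/5+\epsilon$, the reflection tree makes at most an absolute constant times $\epsilon^{-4}$ mistakes. It also never loses a correct prediction.

To see this, let $v$ witness the margin, and take any $(x,y)$ with $\|x\|\le1$ and $y\langle v,x\rangle\ge\gamma$, whether or not it occurs in the stream. Updates can only extend the path of $x$, and Lemma 1 excludes a wrong sign at depth two or more. So once $x$ is classified correctly, it stays so. The error on any task distribution supported on such pairs is therefore nonincreasing in time.

At margin $1/5$, by contrast, $\Omega(n)$ bits are necessary. This matches the upper bound of [4] up to logarithmic factors.

### B. Linear Separators

A linear learner is defeated by every pattern, not only by those with two opposite vectors. We show that patterns are its only obstruction. Define
$$\gamma_p^{\rm lin}=\sup\{\mu:\ \mu\text{ is the margin of a }(p,m)\text{-pattern for some }m\}.$$

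**Theorem 2.** *Fix $p\ge1$ and $0<\gamma\le1$.*

*(a) If $\gamma>\gamma_p^{\rm lin}$, there is a deterministic non-forgetting linear $p$-pass learner that stores $O(1)$ examples together with their arrival times. Consequently, $O(d+\log n)$ bits suffice deterministically, and $O(\log n)$ bits suffice with failure probability $1/n$.*

*(b) If $\gamma<\gamma_p^{\rm lin}$, there is $\delta>0$ such that every linear $p$-pass learner with failure probability at most $\delta$ needs $\Omega(n^{1/p})$ bits, in dimension $O(\log n)$.*

*(c) The threshold satisfies*
$$3(2p-1)^2+1\ \le\ (\gamma_p^{\rm lin})^{-2}\ \le\ \min\left\{16p^2+4p+1,\ \left(\sqrt{12}\,p+\tfrac52\right)^2\right\}.$$

*Proof.* See Appendix D. ∎

Since $16p^2+4p+1<(4p+1)^2$, linear learners need a strictly larger margin for every $p$. By (c), they need at least $1/(\sqrt{12}\,\gamma)-3/4$ passes, and any $p\ge1/(\sqrt{12}\,\gamma)+1/2$ is enough. As $\gamma\to0$, requiring a hyperplane therefore multiplies the number of passes by $2/\sqrt3$.

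*Example 3 (One pass with a hyperplane)*: For $p=1$, we have
$$0.218<21^{-1/2}\le\gamma_1^{\rm lin}\le(1+e^2)^{-1/2}<0.346 .$$
The lower bound comes from (c). For the upper bound, suppose that a pattern has larger margin. Then there are $v$ and $T\in[2,1+e^2)$ such that $\|v\|^2\le T$ and the vectors $v_i=P_iv$ satisfy $\langle v_i,c_i\rangle\ge1$. Put $t_i=\|v_i\|^2\in[1,T]$. The $v_i$ have the same Gram matrix as the indicators of $[0,t_i]$ in $L^2[0,T]$.

Let $g(t)=1/2$ for $t\le2$ and $g(t)=1/(2\sqrt{t-1})$ afterwards. Then $\|g\|^2=\frac12+\frac14\ln(T-1)<1$, and $\int_0^tg\ge\sqrt{t-1}$ for $t\ge1$. Projecting $g$ onto the span of the indicators gives a vector $w$ with $\|w\|<1$, for which $\lambda_i:=\langle w,v_i\rangle$ is positive and $\lambda_i^2\ge t_i-1$. Hence
$$\|v_i-\lambda_iw\|^2<t_i-\lambda_i^2\le1.$$
Together with $\langle v_i,c_i\rangle\ge1$, this forces $\langle w,c_i\rangle>0$ for all $i$, contradicting $0\in\operatorname{conv}\{c_i\}$.

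## V. Conclusion

Learning a separable stream without forgetting in $p$ passes takes logarithmic memory when $\gamma>1/(4p+1)$ and polynomial memory otherwise. The same dichotomy holds for linear separators at the larger margin $\gamma_p^{\rm lin}$.

Three quantitative questions remain. We have no closed form for $\gamma_p^{\rm lin}$. We have not shown that the exponent $1/p$ is optimal for general $p$. Finally, our results concern fixed $p$ and $\gamma$. The size bound for the reflection tree is exponential in $p$, and the linear learner has much larger constants and is not claimed to be computationally efficient.

## Appendix A: Proof of Lemma 1

Write $h+z=(h+q)+(z-q)$ and $h+2q-z=(h+q)-(z-q)$. Then
$$\|h+2q-z\|^2=\|h+z\|^2-4\langle h+q,z-q\rangle .$$
With $h=h_{j-1}$, $q=q_j$ and $z=\sigma_jx$, condition (2) gives
$$\|h_j-\sigma_jx\|^2\le\|h_{j-1}+\sigma_jx\|^2+4\tau .$$
For $j=1$, the right side is at most $1+4\tau$. For $j>1$, we have $h_{j-1}+\sigma_jx=h_{j-1}-\sigma_{j-1}x$. By induction, $\|h_k-\sigma_kx\|^2\le1+4k\tau$. If $\sigma_k=-y$, then
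$$\|h_k-\sigma_kx\|\ge\langle v,h_k+yx\rangle\ge(2k+1)\gamma .\qquad∎$$

## Appendix B: Proof of Proposition 1

Run the learner on the stream of Section III, which lies in dimension $d_0d_1$. Let $S$ consist of its final state and its random string.

### A. The spine bits are hidden

Put $\theta=\sqrt{B\ln2/(2N)}$. We show that the law of $(S,U,b)$ is within total variation distance $K\theta$ of a law under which $b$ is uniform and independent of $(S,U)$.

For $1-m\le k\le K$, let $\Gamma_k$ be the subtree rooted at the spine node whose last mark has index $k+m$. It belongs to group $i(k)$. A subtree records its marks, its bits and the order of its children, but not the location of the spine. Thus $\Gamma_{i-m}$ is the whole tree of group $i$.

For $1\le k\le K$, let $E_k$ be the list of the $N$ subtrees immediately below the root of $\Gamma_{k-m}$. Let $J_k$ be the position of $\Gamma_k$ in this list, and let $D_k$ be the list of the other $N-1$ entries. All the $U_k$, $J_k$, $D_k$ and $b$ are mutually independent. Put
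$$G_k=(U_{>k},\,J_{>k},\,D_{>k},\,b).$$
The subtree $\Gamma_k$ is a function of $G_k$, and its marks and bits are independent and uniform. Hence the entries of $E_k$ are i.i.d., and $E_k$ is independent of $J_k$.

For $1\le k\le K+1$, define a *$k$-protocol* as follows.

- There is one player per group. The players hold $\Gamma_{k-m},\dots,\Gamma_{k-1}$, each holding the subtree of its own group.
- They share a random variable $R$ that contains $U_{1:k}$ and is independent of $(J_k,D_k,G_k)$. For $k=K+1$, the entries $J_k$ and $D_k$ are absent.
- For $l=k,\dots,K$, player $i(l)$ announces $B$ bits, determined by $R$, its input and the earlier announcements.
- The output $S$ is a function of $R$ and the announcements.

The learner yields a $1$-protocol. Here $R$ consists of $U_1$ and the random string, and each announcement is the state at the end of a group.

We prove by downward induction that every $k$-protocol has the claimed property with distance $(K+1-k)\theta$. For $k=K+1$, the output is a function of $R$, so $b$ is independent of $(S,U)$.

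Let $k\le K$. The root marks of $\Gamma_{k-m}$ are contained in $R$, so the first announcement $\Pi$ is a function of $(R,E_k)$. Put $W=(R,J_k,\Pi)$. Given $\Gamma_k$, the pair $(W,E_k)$ is independent of $G_k$. Also, $\Gamma_k$ is independent of $(R,J_k)$, and $J_k$ is independent of $(R,E_k)$. Writing $E_{k,j}$ for the $j$-th entry of $E_k$, we get
$$I(G_k;W)\le I(\Gamma_k;W)=\frac1N\sum_{j=1}^NI(E_{k,j};\Pi\mid R)\le\frac{I(E_k;\Pi\mid R)}N\le\frac{B\ln2}N .\tag{6}$$
The second inequality uses the independence of the entries given $R$.

The conditional law of $E_k$ given $(W,G_k)$ depends only on $(W,\Gamma_k)$. Without changing any joint law, we may therefore generate $E_k$ as $\psi(W,\Gamma_k,\xi)$, where $\xi$ is an independent seed. Where the conditional law is undefined, $\psi$ is set arbitrarily. The inputs of the other players are functions of $(U_{1:k},G_k)$. Hence $(S,U,b)$ is a fixed function of $(W,G_k,\xi)$.

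Now replace the law of $(W,G_k)$ by the product of its marginals. By (6) and Pinsker's inequality, this moves the law of $(S,U,b)$ by at most $\theta$. The new experiment is a $(k+1)$-protocol with shared variable $(W,\xi,U_{k+1})$. In it, player $i(k)$ holds $\Gamma_k$ and rebuilds its former input using $\psi$. This completes the induction.

### B. A successful learner must know the spine bits

For $N\ge2$, there are at most $2m^2N^p\le2mn$ marks off the spines. Call it a *collision* if such a mark, with index $k$, equals $U_k$. The event that a collision occurs has probability at most $2m/n$ and is independent of $b$.

Suppose that there is no collision and that $b=e_i$. Let $v_i$ attain the maximum in (1) for $\mathcal A\cup\{c_i\}$, and put $V=\Psi(v_i;U)$. Then $\|V\|\le1$. We evaluate $\langle V,z\rangle$ on the three kinds of leaves.

- A leaf of group $j$ with bit $0$ gives $\langle v_i,P_jc_j\rangle\ge\mu$.
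- The spine leaf of group $i$ gives $\langle v_i,c_i\rangle\ge\mu$.
- Any other leaf with bit $1$, say in group $j$, lies off the spine. Its marks agree with $U$ up to some index $k\le K$ with $i(k)=j$, and differ from $U$ at all later indices. By (4) and Cauchy–Schwarz, it gives at least $\langle v_i,P_kc_j\rangle-\epsilon\ge\gamma$.

So the stream has margin $\gamma$.

Let $F_i$ be the event that the predictor errs on the example with label $(-1)^{i+1}$ and signed vector $\Psi(c_i;U)$. This event is determined by $(S,U)$. When $b=e_i$, that example is in the stream. Hence
$$\mathbb P\Big[\bigcup_i\big(\{b=e_i\}\cap F_i\big)\Big]\le m2^{-m}(\delta+2m/n).\tag{7}$$

On the other hand, some $F_i$ always occurs. For a linear predictor, this is because $0$ lies in the convex hull of the $\Psi(c_i;U)$. For $m=2$ and $c_2=-c_1$, it is because the two examples are the same point with opposite labels. If $b$ were uniform and independent of $(S,U)$, the event in (7) would therefore have probability at least $2^{-m}$. Part A now gives
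$$K\theta\ge2^{-m}\left(1-m\delta-2m^2/n\right).$$
Since $m\delta<1$, it follows that $B=\Omega(N)=\Omega(n^{1/p})$. ∎

## Appendix C: Proof of Theorem 1

Part (b) is Proposition 1 applied to the pattern of Example 1. We prove (a).

Let $v$ witness the margin. Every prototype satisfies $\|q\|\le1$ and $\langle v,q\rangle\ge\gamma$. A child of the root cannot cover both $x$ and $-x$, because adding the two inequalities would give $\|q\|^2\le\tau<\gamma^2$. So prediction is well defined.

We use three facts.

1. *Paths only grow.* Prediction always selects the oldest eligible child. Hence the path of $x$ at any time is its final path, restricted to the nodes that exist at that time.
2. *An example is classified correctly just after it is read.* If an update occurs at $a$, no older child of $a$ was eligible. The new prototype satisfies $\langle h_a+q,z-q\rangle\ge0$, either because $q=z$ or by optimality on the segment. The path now ends at the new child with sign $y$.
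3. *An example can have the wrong sign only at depth less than $2p$.* By (5), the quantity $(2k+1)^2\gamma^2-4k\tau$ increases with $k$ and exceeds $1$ at $k=2p$. The claim follows from Lemma 1.

### A. Size of the tree

By fact 3, children are added only to nodes of depth less than $2p$. Such a node $a$ has $\|h_a\|\le4p$. On the unit ball, the function $q\mapsto\|h_a+q\|^2$ therefore varies by at most $4\max\{\|h_a\|,1\}\le16p$.

When a child other than the first is added, the previous prototype $q'$ does not cover $z$. Comparing the minimizer $q$ with $q'+\frac\tau4(z-q')$, and using $\|z-q'\|\le2$, gives
$$\|h_a+q\|^2\le\|h_a+q'\|^2-\frac{\tau^2}2+\frac{\tau^2}4=\|h_a+q'\|^2-\frac{\tau^2}4 .$$
So each node has at most $L=1+64p/\tau^2$ children. There are at most $L+\dots+L^{2p}\le2L^{2p}$ updates.

### B. Correctness after $p$ passes

Number the steps $1,\dots,pn$. Suppose that a stream example $(x,y)$ is misclassified at the end. By facts 1 and 2, its final path is nonempty. Let its nodes be $a_1,\dots,a_k$, created at steps $s_1<\dots<s_k$. The sign of $x$ at $a_j$ is correct exactly when $k-j$ is odd.

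We claim that $s_{j+1}-s_j<n$ for $1\le j<k$. The node $a_{j+1}$ was created by an example whose path then ended at $a_j$ with the wrong sign. If $s_{j+1}-n\ge s_j$, the same example was also read at step $s_{j+1}-n$. By fact 1, its path ended at $a_j$ just after that step. This contradicts fact 2 and proves the claim.

The example $(x,y)$ is read at $p$ steps spaced $n$ apart. By facts 1 and 2, each of these steps lies in an interval $[s_j,s_{j+1})$ with $1\le j<k$ and $k-j$ odd. By the claim, no two lie in the same interval. There are $\lfloor k/2\rfloor$ such intervals, so $k\ge2p$. This contradicts fact 3.

### C. Number of bits

Fix $\gamma'$ strictly between $1/(4p+1)$ and $\gamma$, and let $\eta>0$ be a sufficiently small constant. Round every $x$, in training and in prediction, to the nearest point of a fixed $\eta$-net of the unit ball with at most $(3/\eta)^d$ points. The rounded stream has margin $\gamma-\eta\ge\gamma'$. Running the reflection tree for margin $\gamma'$ then uses $O(d)$ bits.

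For the randomized version, take from the random string a normalized Gaussian matrix $M$ with $O(\eta^{-2}\log n)$ rows. By the Johnson–Lindenstrauss lemma [18], with probability at least $1-1/n$ it preserves all squared norms and inner products among $v,x_1,\dots,x_n$ up to an additive $\eta$. On this event, the points $Mx_t/\sqrt{1+\eta}$ lie in the unit ball and have margin $(\gamma-\eta)/(1+\eta)$.

Apply the deterministic learner to these points, stopping its updates if its list becomes full. The predictor applies the same map to its input. This uses $O(\log n)$ bits. ∎

## Appendix D: Proof of Theorem 2

For (b), choose a pattern of margin greater than $\gamma$ and apply Proposition 1 with $\delta=1/(2m)$.

### A. Proof of (a)

Choose an integer $\ell\ge2$ so large that $\epsilon=\ell^{-1/2}$ satisfies
$$\frac{\gamma-5\epsilon}{1+2\epsilon}>\gamma_p^{\rm lin},\tag{8}$$
and put $H=p\ell^3$.

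**The learner.** It maintains a tree of depth at most $H$. Each node $a$ other than the root holds a signed example $z_a$ and its creation time. Let $Q_a$ be the projection onto the span of the examples on the path to $a$, including $z_a$. At the root, $Q_a=0$. A child $a'$ of $a$ *matches* a vector $z$ if
$$\|Q_a(z-z_{a'})\|\le\epsilon .$$

On reading a signed example $z$, the learner visits all nodes of depth less than $H$ in order of depth, including those just created. At each node that has no child matching $z$, it adds a child holding $z$.

The projections under $Q_a$ of the examples at the children of $a$ are $\epsilon$-separated in a unit ball of dimension at most $H$. So each node has at most $(1+2/\epsilon)^H$ children, and the tree has $O(1)$ nodes. Let $\mathcal Z$ be the final set of stored examples.

Call a vector $z$ in the unit ball *plausible for position $t\in\{1,\dots,n\}$* if both of the following hold:

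- $\operatorname{mar}(\mathcal Z\cup\{z\})\ge\gamma$;
- for each $1\le r\le p$, in the tree just after step $t+(r-1)n$, every node of depth less than $H$ has a child matching $z$.

Let $\mathcal P$ be the set of vectors that are plausible for some position. It is compact, is determined by the stored tree, and contains every signed example of the stream. The learner outputs the point $w$ of least norm in $\operatorname{conv}\mathcal P$. Then $\langle w,z\rangle\ge\|w\|^2$ on $\mathcal P$, so it suffices to prove that $\|w\|>\epsilon$.

**Extracting a pattern.** Suppose that $\|w\|\le\epsilon$. Draw $\ell$ independent points from a distribution on $\mathcal P$ with mean $w$. Their average has expected squared norm at most $\|w\|^2+1/\ell\le2\epsilon^2$. So there are $\zeta_1,\dots,\zeta_\ell\in\mathcal P$ whose average $\bar\zeta$ has norm at most $2\epsilon$. Order them so that their positions satisfy $t_1\le\dots\le t_\ell$.

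We descend the tree from the root in $p\ell$ stages. At stage $k=(r-1)\ell+i$, we move down $\ell^2$ levels through children that match $\zeta_i$, using the tree just after step $t_i+(r-1)n$. These times are nondecreasing in $k$, so the starting node of each stage exists. Plausibility supplies the children.

Consider one stage. Let $Q_0\preceq\dots\preceq Q_{\ell^2}$ be its projections and $z'_1,\dots,z'_{\ell^2}$ its stored examples. Thus $Q_jz'_j=z'_j$ and $\|Q_{j-1}(z'_j-\zeta_i)\|\le\epsilon$. By Pythagoras, some $s\in\{0,\ell,\dots,\ell^2-\ell\}$ satisfies $\|(Q_{s+\ell}-Q_s)\zeta_i\|\le\epsilon$. For $s<j\le s+\ell$, we have
$$z'_j-Q_s\zeta_i=(Q_{j-1}-Q_s)\zeta_i+Q_{j-1}(z'_j-\zeta_i)+(Q_j-Q_{j-1})z'_j .$$
The first two terms each have norm at most $\epsilon$. The last terms are mutually orthogonal and have norm at most $1$, so their average over $j$ has norm at most $\epsilon$. Hence $Q_s\zeta_i$ is within $3\epsilon$ of $\operatorname{conv}\mathcal Z$. Set $P_k=Q_s$.

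The projections $P_k$ are nested. The vectors $c_i=(\zeta_i-\bar\zeta)/(1+2\epsilon)$ lie in the unit ball and sum to zero. Together they form a $(p,\ell)$-pattern.

For each $i$, every point of $(1+2\epsilon)(\mathcal A\cup\{c_i\})$ is within $5\epsilon$ of $\operatorname{conv}(\mathcal Z\cup\{\zeta_i\})$. By (1) and plausibility, the pattern has margin at least $(\gamma-5\epsilon)/(1+2\epsilon)$. This contradicts (8).

**Number of bits.** We have shown that $w/\|w\|$ has margin greater than $\epsilon$ on the stream. Proceed as in Appendix C, with $\gamma'\in(\gamma_p^{\rm lin},\gamma)$, with $\epsilon$ chosen for $\gamma'$, and with $\eta\le\epsilon$. The output for the rounded examples then also separates the unrounded ones. After a random projection $M$, the learner outputs $M^\top w$. The creation times take $O(\log n)$ bits.

### B. The first inequality in (c)

Take a pattern of margin $\mu$, and a probability vector $\lambda$ with $\sum_i\lambda_ic_i=0$. Divide $[0,p)$ into $K$ consecutive intervals $[t_k,t_{k+1})$ of lengths $\lambda_{i(k)}$. On the $k$-th interval, put $c(t)=c_{i(k)}$ and $P(t)=P_k$. The function $c$ extends to a $1$-periodic function with mean zero. Define
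$$\alpha(t)=\min\{1,(p-t)_+\},\qquad h=\int_0^p\alpha(t)P(t)c(t)\,dt .$$
Then $h$ is a nonnegative combination of parents with total weight $p-\frac12$.

Since $\sum_{j\ge0}\alpha(t+j)=(p-t)_+$, for $1\le k\le K+1$ we have
$$\Delta_kh=\int_{t_k}^p\alpha(t)\,\Delta_kc(t)\,dt=\int_{t_k}^{t_k+1}(p-t)_+\,\Delta_kc(t)\,dt .$$
A $1$-Lipschitz function of a uniform point in a unit interval has variance at most $1/12$. Because $c$ has mean zero, we may subtract the mean of $(p-t)_+$ in the last integral. Cauchy–Schwarz then gives
$$\|\Delta_kh\|^2\le\frac1{12}\int_0^1\|\Delta_kc(t)\|^2dt .$$
Summing over $k$ yields $\|h\|^2\le1/12$.

By (1) and (3), every $\beta\ge0$ satisfies
$$\mu^2\left(p-\tfrac12+\beta\right)^2\le\sum_i\lambda_i\|h+\beta c_i\|^2\le\frac1{12}+\beta^2 .$$
Taking $\beta=1/(12p-6)$ gives $\mu^2\,(3(2p-1)^2+1)\le1$.

### C. The second inequality in (c)

**A pattern with three vectors.** Put $\rho=2p/(2p+1)$. Let $\omega_1=1$ and $\omega_2=\dots=\omega_{2p}=1+\rho$. These weights sum to $4p\rho$, so the vector $g\in\mathbb R^{2p}$ with $g_j=\sqrt{\rho\omega_j/(4p)}$ has norm $\rho$. In $\mathbb R^{2p+1}$, set
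$$c_1=\big(g,\sqrt{1-\rho^2}\big),\qquad c_2=\big(g,-\sqrt{1-\rho^2}\big),\qquad c_3=(-g/\rho,\,0).$$
These are unit vectors with $c_1+c_2+2\rho c_3=0$. For $1\le r\le p$, let $P_{3r-2}=P_{3r-1}$ keep the first $2r-1$ coordinates, and let $P_{3r}$ keep the first $2r$.

Take $v_j=(-1)^{j+1}\omega_j/g_j$ for $j\le2p$, and $v_{2p+1}=\pm(1+\rho)/\sqrt{1-\rho^2}$. The partial sums of $v_jg_j$ alternate between $1$ and $-\rho$. So $v$ has inner product $1$ with every parent and with $c_3$. It also has inner product $1$ with $c_1$ or $c_2$, according to the sign chosen. Finally,
$$\|v\|^2=16p^2+\frac{1+\rho}{1-\rho}=16p^2+4p+1 .$$
The margin is therefore at least $(16p^2+4p+1)^{-1/2}$.

**A pattern with many vectors.** Let $m$ be even, and let $\phi$ be the $m$-periodic function on the integers with
$$\phi(j)=1-\frac{6j(m-j)}{m^2-1},\qquad 0\le j\le m .$$
Put $\omega=\sqrt{12/(m^2-1)}$. Direct summation gives
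$$\sum_{j=1}^m\phi(j)=0,\qquad\sum_{j=1}^m(\phi(j)-\phi(j-1))^2=m\omega^2 .$$
Also, $|\phi|\le1$. Define new weights by
$$\omega_1=1,\qquad\omega_2=\dots=\omega_K=\omega,\qquad\omega_{K+1}=1-\min\phi=\frac{3m^2}{2(m^2-1)},$$
and put $\Lambda=1+K\omega+\omega_{K+1}$.

In $\mathbb R^{K+1}$, let $P_k$ keep the first $k$ coordinates. Let $c_i$ have coordinates $a_{i,k}/\sqrt{\Lambda\omega_k}$, where
$$a_{i,1}=\phi(1-i),\qquad a_{i,k}=\phi(k-i)-\phi(k-1-i)\ \ (2\le k\le K),\qquad a_{i,K+1}=(-1)^i\omega_{K+1}.$$
Then $\sum_ic_i=0$. The indices $2,\dots,K$ fit within $p$ periods, so $\sum_ka_{i,k}^2/\omega_k\le\Lambda$ and $\|c_i\|\le1$.

Let $v_i$ have coordinates $\sqrt{\omega_k/\Lambda}$, with the last one multiplied by $(-1)^i$. Then $\|v_i\|\le1$. The sums telescope to
$$\langle v_i,P_kc_{i(k)}\rangle=\frac{\phi(0)}\Lambda=\frac1\Lambda,\qquad\langle v_i,c_i\rangle=\frac{\phi(K-i)+\omega_{K+1}}\Lambda\ge\frac1\Lambda .$$
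So the margin is at least $1/\Lambda$, and $\Lambda\to\sqrt{12}\,p+\frac52$ as $m\to\infty$. ∎
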